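# Dimension-Free Exponents and Limit Laws for Scrambled Geometric Net Quadrature of Discontinuous Integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Mukherjee [2] found the variance order and the limit law of scrambled geometric net quadrature for smooth integrands. The light transport integrals that motivate the method are discontinuous, and for such integrands the known gain over Monte Carlo fades as the dimension grows. We show that the exponent is governed instead by the largest number $w$ of real variables in any one discontinuity surface. The variance is $O(n^{-1-1/w}(\log n)^{\nu-1})$, where $\nu$ is a matching number, and no linear rule has a better worst case order. For $(0,m,s)$-nets and nondegenerate jumps we prove a matching lower bound and a limit theorem. Light paths through $s$ separated triangles with occlusion have variance $O(n^{-5/4}(\log n)^{\lfloor s/2\rfloor-1})$ for every $s\ge2$.

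## 1. Introduction

Randomized quasi-Monte Carlo sampling is well understood for smooth integrands. When the integrand has jumps the theory is pessimistic. In dimension $D$ it improves the Monte Carlo variance by a factor of about $n^{-1/D}$.

We consider a product $\mathcal X=\prod_{j=1}^s\mathcal X_j$ of bounded sets $\mathcal X_j\subset\mathbb R^{d_j}$ of unit volume, with $D=\sum_jd_j$. We estimate $\mu=\int_{\mathcal X}f$ by
$$\hat\mu=\frac1n\sum_{i=1}^nf(x_i),$$
where the $n=b^m$ points form a scrambled geometric $(t,m,s)$-net. Ordinary scrambled nets, including Sobol' points, are the case $\mathcal X_j=[0,1]$. For smooth $f$ and $d_j=d$, Basu and Owen [3] bounded the variance by $Cn^{-1-2/d}(\log n)^{s-1}$. Basu and Mukherjee [2], building on Loh [12], added a lower bound and a central limit theorem.

Both [2] and [3] are motivated by the transport of light between triangles. For a path with one vertex $x_j$ on each of $s$ triangles, the integrand is
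$$f(x)=g(x)\prod_{j=1}^{s-1}\operatorname{vis}(x_j,x_{j+1})\,\frac{(\cos\theta_j)_+(\cos\theta_j')_+}{\|x_j-x_{j+1}\|^2}.\tag{1}$$
Here $g$ describes emission and reflectance, and $\theta_j,\theta_j'$ are the angles between the $j$th segment and the surface normals at its ends. The factor $\operatorname{vis}$ indicates that the open segment is unobstructed. Once an obstacle casts a shadow, the smooth theory no longer applies.

The discontinuities of (1) involve all $2s$ real variables, but each one involves at most four. Our main result is that the second count determines the exponent, however the discontinuities overlap or intersect. The quadrature needs no information about them. We also find the power of the logarithm and the limit law. As consequences we determine the variance exponent for every semialgebraic set with a boundary piece that is not parallel to a face of the cube, and we obtain a power saving over Monte Carlo for transport series with infinitely many bounces.

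Section 2 states the results and Section 3 gives examples. Sections 4 and 5 recall scrambled geometric nets and their multiresolution analysis. The variance bounds are proved in Section 6, their corollaries in Section 7, and the limit theorem in Section 8. The appendices contain the proofs of the supporting results.

The closest earlier work is on the unit cube. He and Wang [9] proved the bound $O(n^{-1-1/D})$ for indicators of sets whose boundary has finite Minkowski content. They also introduced the irregular dimension $D^*$, which counts all the coordinates that occur in oblique parts of the boundary. Liu [11] obtained $n^{-1-1/D^*}$, up to logarithms, for smooth functions times such indicators. For (1) one has $D^*=2s$ in general. He and Zhu [10] proved central limit theorems for sampling along a Hilbert curve, and asked for lower bounds and limit laws for scrambled nets with discontinuous integrands. Our upper bound has an analogue in multilevel range searching [13], where intersecting further ranges leaves the query exponent essentially unchanged.

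## 2. Main Results

We assume throughout that the recursive splits satisfy the sphericity condition (5). We write $1{:}s=\{1,\dots,s\}$, $-u=1{:}s\setminus u$, $d(u)=\sum_{j\in u}d_j$ and $\sigma^2=\operatorname{Var}(\hat\mu)$.

### 2.1 Piecewise smooth functions on $\mathcal X$

**Definition 1.** A *wall* with nonempty *support* $e\subseteq1{:}s$ is a closed set $Z\subset\mathbb R^D$ whose indicator depends only on $x_e$, and whose slices $Z(x_{-j})=\{y\in\mathbb R^{d_j}:(y,x_{-j})\in Z\}$ satisfy
$$\operatorname{vol}\{x_j\in\mathcal X_j:\operatorname{dist}(x_j,Z(x_{-j}))\le\varepsilon\}\le M\varepsilon\tag{2}$$
for all $j\in e$, almost all $x_{-j}$ and all $\varepsilon>0$.

The zero set of any nonzero polynomial in $x_e$ is a wall. Almost every slice is the zero set of a nonzero polynomial of bounded degree, so Wongkew's tube estimate [18] gives (2), with $M$ depending only on the degree and the domain.

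For $u\subseteq1{:}s$ let $\Delta_ug(x,x')=\sum_{v\subseteq u}(-1)^{|v|}g(x'_v,x_{-v})$. Let $[g]$ be the least constant such that
$$|\Delta_ug(x,x')|\le[g]\prod_{j\in u}\|x_j-x_j'\|$$
for all $x,x'\in\mathcal X$ and all $u$, including $u=\varnothing$. It is finite if the mixed gradients $\nabla^ug$ are continuous on the closed convex hull of $\mathcal X$.

**Definition 2.** Let $\mathcal Z$ be a finite family of walls. The class $\mathcal F(\mathcal Z)$ consists of the functions that equal almost everywhere a finite sum $\sum_lg_l1_{\Omega_l}$, where $[g_l]<\infty$ and the boundary of each Borel set $\Omega_l\subseteq\mathbb R^D$ lies in the union of the walls. Given such a representation of $f$, we put $[f]_*=\sum_l[g_l]$.

The *width* $w$ of $\mathcal Z$ is the largest value of $d(e)$ over its supports. We assume that $w>\max_jd_j$. When the $d_j$ are equal, this says that some wall involves at least two factors. Let $\nu(v)$ be the largest number of pairwise disjoint supports $e\subseteq v$ with $d(e)=w$, and let $\nu=\nu(1{:}s)$. Finally, let $R$ bound the number of walls whose support contains any one index.

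For lower bounds we need the widest walls to carry an actual jump.

**Definition 3.** The function $f$ has an *$r$-fold jump* at an interior point $x^*$ if the following hold.

1. There are disjoint sets $e_1,\dots,e_r$ with $d(e_i)=w$, and $C^1$ functions $p_i(x_{e_i})$ vanishing at $x^*$, with $\nabla_{x_j}p_i(x^*)\ne0$ for all $j\in e_i$.
2. For each $\omega\in\{-1,1\}^r$ there is a continuous $g_\omega$ such that, near $x^*$, $f=g_\omega$ almost everywhere on $\{\operatorname{sign}p_i=\omega_i\text{ for all }i\}$.
3. $J:=\sum_\omega\omega_1\cdots\omega_r\,g_\omega(x^*)\ne0$.

### 2.2 Bounds on Variance

**Theorem 1.** *If $f\in\mathcal F(\mathcal Z)$, then every scrambled geometric $(t,m,s)$-net with $m\ge1$ satisfies*
$$\sigma^2\le C[f]_*^2\,\frac{(\log n)^{\nu-1}}{n^{1+1/w}},\tag{3}$$
*where $C$ depends only on $s,t,b,w,M,R$ and the sphericity constant $C_0$. Moreover*
$$\sigma^2\le b^{2t}C_1^s[f]_*^2\,n^{-1-1/(2w)},\tag{4}$$
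*where $C_1$ depends only on $b,w,M,R,C_0$.*

The walls need not be transversal to one another.

**Theorem 2.** *Let $t=0$. If $f\in\mathcal F(\mathcal Z)$ has an $r$-fold jump, then there is $c>0$ such that $\sigma^2\ge cn^{-1-1/w}(\log n)^{r-1}$ for all large $m$.*

Thus one $\nu$-fold jump makes (3) the exact order. Unlike the lower bound of [2], this requires no eigenvalue condition on the splits. The next result shows that other nodes or weights cannot improve (3).

**Proposition 1.** *Suppose that $\mathcal X$ has nonempty interior, and let $e_1,\dots,e_\nu$ be disjoint sets with $d(e_r)=w$. Consider any rule $\sum_{i=1}^nc_if(x_i)$ whose nodes $x_i\in\mathcal X$ and real weights, possibly random, do not depend on $f$. Its largest mean squared error over the functions*
$$\prod_{r=1}^\nu1\{\|x_{e_r}-z_r\|<\rho_r\},\qquad z_r\in\mathbb R^w,\quad0<\rho_r\le1,$$
*is at least $cn^{-1-1/w}(\log n)^{\nu-1}$, where $c>0$ does not depend on the rule.*

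We give three applications. In the first, a path $x^*$ with vertices interior to the triangles is called *grazing* if the following hold.

- At $x^*$ we have $g\ne0$, and all the cosines in (1) are positive.
- Each odd-numbered open segment of $x^*$ crosses an edge of the obstacle. For nearby paths, its visibility is decided by the side on which it passes that edge.
- For nearby paths, the even-numbered segments are unobstructed.

**Corollary 1.** *In (1), let $s\ge2$, let consecutive closed triangles be disjoint, let the obstacles be polyhedral, and let $[g]<\infty$. Then*
$$\sigma^2=O\big(n^{-5/4}(\log n)^{\lfloor s/2\rfloor-1}\big).$$
*If $t=0$ and a grazing path exists, this is the exact order.*

Next let $\Omega\subset[0,1]^s$ be semialgebraic. After a change on a null set, it is the interior of its closure. Let $w(\Omega)$ be the largest number of variables in an irreducible polynomial defining a component of the Zariski closure of $\partial\Omega$. For a polytope this is the largest number of variables in a facet inequality.

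**Corollary 2.** *If $w=w(\Omega)\ge2$, then for $f=1_\Omega$, ordinary scrambled $(0,m,s)$-nets and large $m$,*
$$cn^{-1-1/w}\le\sigma^2\le Cn^{-1-1/w}(\log n)^{\lfloor s/w\rfloor-1}.$$

**Corollary 3.** *Let $\mathcal Y\subset\mathbb R^d$ have unit volume and a split in a prime power base that satisfies (5). Let $\alpha,\beta$ on $\mathcal Y$ and $K$ on $\mathcal Y^2$ be piecewise smooth as in Definition 2, with $\sup_x\int K(x,y)^2dy<1$. Put*
$$f_s=\alpha(x_1)K(x_1,x_2)\cdots K(x_{s-1},x_s)\beta(x_s).$$
*For some $\delta>0$, the series $\sum_{s\ge1}\int f_s$ has an unbiased estimator with variance $O(n^{-1-\delta})$ that uses $O(n\log n)$ evaluations of $\alpha$, $\beta$ and $K$ on average.*

### 2.3 Asymptotic Normality

Let $W=(\hat\mu-\mu)/\sigma$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $t=0$ and let $f\in\mathcal F(\mathcal Z)$ have a $\nu$-fold jump. There are random variables $V_m\ge c>0$ with $\mathbb EV_m=1$ such that*
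$$\sup_z\big|\mathbb P(W\le z)-\mathbb E\,\Phi(z/\sqrt{V_m})\big|\to0\qquad(m\to\infty).$$
*If $D=\nu w$, then $W\to\mathcal N(0,1)$ in distribution.*

The condition $D=\nu w$ says that disjoint widest supports cover $1{:}s$. It holds in Corollary 1 when $s$ is even. Example 2 shows that it cannot be omitted. The usual confidence interval remains valid without it.

**Corollary 4.** *Under the hypotheses of Theorem 3, fix $N\ge2$ and $0<\alpha\le0.08$. The two-sided Student interval of level $1-\alpha$, computed from $N$ independent scrambles, covers $\mu$ with probability at least $1-\alpha-o(1)$.*

## 3. Examples

**Example 1.** A function of the ordering of $x_1,\dots,x_s\in[0,1]$ has the walls $x_i=x_j$. Its variance is therefore $O(n^{-3/2}(\log n)^{\lfloor s/2\rfloor-1})$. The hard sphere integrand $\prod_{i<j}1\{\|x_i-x_j\|>\rho\}$ on $([0,1]^d)^s$ has $w=2d$. Its variance is $O(n^{-1-1/(2d)}(\log n)^{\lfloor s/2\rfloor-1})$, although every pair of particles interacts.

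**Example 2.** On $[0,1]^3$ let $f=1\{x_1<x_2\}\chi(x_3)$, where $\chi$ is $1$ or $-1$ according as the second binary digit is $0$ or $1$. Here $w=2$, $\nu=1$ and $D=3$. For every sequence of digital $(0,m,3)$-nets in base 2, $W$ fails to converge to $\mathcal N(0,1)$ along odd $m$. Appendix D gives the calculation.

## 4. Background on Scrambled Geometric Nets

A $(t,m,s)$-net in base $b$ consists of $n=b^m$ points $a_i\in[0,1)^s$, with exactly $b^t$ of them in each $b$-adic box of volume $b^{t-m}$. A nested uniform scramble permutes the $k$th digit of coordinate $j$ by a uniform random permutation, which is attached to $j$ and to the preceding $k-1$ digits. All these permutations are independent.

A recursive split divides $\mathcal X_j$ into $b$ cells of equal volume, divides each cell again, and so on. We ignore overlaps of measure zero. The sphericity condition is that every cell $A$ of level $k$ satisfies
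$$\operatorname{diam}A\le C_0h_j(k),\qquad h_j(k)=b^{-k/d_j},\tag{5}$$
where $C_0\ge1$. The scrambled digits of $a_{ij}$ select a nested sequence of cells, whose limit is $x_{ij}$. Each $x_i$ is uniform on $\mathcal X$ [3]. We write $S(F)=\sum_iF(x_i)$.

## 5. Multiresolution for $\mathcal X$

### 5.1 Variance and gain coefficients

Let $E_{j,k}$ average $x_j$ over its cell of level $k$. Put $P_{j,0}=E_{j,0}$ and $P_{j,k}=E_{j,k}-E_{j,k-1}$. For $\mathbf k\in\mathbb N_0^s$ let $P_{\mathbf k}=\prod_jP_{j,k_j}$, $f_{\mathbf k}=P_{\mathbf k}f$ and $|\mathbf k|=\sum_jk_j$. Then $f=\sum_{\mathbf k}f_{\mathbf k}$ orthogonally in $L^2$. For functions, $\|\cdot\|$ is the $L^2$ norm.

Let $\iota_{ii'j}(k)$ indicate that $a_{ij}$ and $a_{i'j}$ share their first $k$ digits. Put
$$\Upsilon^{\mathbf k}_{ii'}=\prod_{j:k_j\ge1}\frac{b\,\iota_{ii'j}(k_j)-\iota_{ii'j}(k_j-1)}{b-1},\qquad\Gamma_{\mathbf k}=\frac1n\sum_{i,i'}\Upsilon^{\mathbf k}_{ii'}.$$
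Owen's covariance formula [15], in the geometric form of [3], is
$$\mathbb E\,f_{\mathbf k}(x_i)g_{\mathbf k'}(x_{i'})=1\{\mathbf k=\mathbf k'\}\,\Upsilon^{\mathbf k}_{ii'}\langle f_{\mathbf k},g_{\mathbf k}\rangle.\tag{6}$$
It holds equally on any subset of the factors. It gives
$$\sigma^2=\frac1n\sum_{\mathbf k\ne0}\Gamma_{\mathbf k}\|f_{\mathbf k}\|^2.\tag{7}$$
By [15, 16], $\Gamma_{\mathbf k}=0$ for $0<|\mathbf k|\le m-t$, and $0\le\Gamma_{\mathbf k}\le3^sb^t$ for all $\mathbf k\ne0$. If $t=0$, then $\Gamma_{\mathbf k}=1$ for $|\mathbf k|\ge m+s$.

### 5.2 Mixed differences

Bounding these components by mixed differences is standard; see [7, Chapter 13]. Given $\mathbf k$, take independent pairs $(x_j,x_j')$, with $x_j$ uniform on $\mathcal X_j$ and $x_j'$ uniform on the level $k_j$ cell of $x_j$. The points of $\prod_j\{x_j,x_j'\}$ are called *vertices*. Each vertex is uniform on $\mathcal X$.

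Put $Q_{u,\mathbf k}=\prod_{j\in u}(I-E_{j,k_j})$. Tensorizing the identities for one factor gives $Q_{u,\mathbf k}f(x)=\mathbb E(\Delta_uf\mid x)$ and
$$2^{-|u|}\,\mathbb E(\Delta_uf)^2=\|Q_{u,\mathbf k}f\|^2=\sum_{\mathbf k':\ k_j'>k_j\text{ for }j\in u}\|f_{\mathbf k'}\|^2.\tag{8}$$

If $Y$ is a function of $s$ independent variables, $\|Y\|_v$ denotes the supremum of $\mathbb E(\alpha\beta Y)$ over $\alpha,\beta$ of unit $L^2$ norm that depend on the variables in $v$ and in $-v$ respectively. This is the operator norm of the kernel $Y$. For $Y=S(F)$, the $j$th variable is the scramble of coordinate $j$.

## 6. Proof of Theorems 1 and 2

Constants may change from line to line. Those denoted $C_1$ depend only on $b,w,M,R,C_0$.

### 6.1 Supporting Lemmas

Call a nonempty set of indices *admissible* if it is a singleton or lies in the support of a wall. Define
$$G_v(\mathbf k)=\max_{\mathcal B}\prod_{B\in\mathcal B}\min_{j\in B}h_j(k_j),$$
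where $\mathcal B$ runs over the partitions of $v$ into admissible blocks. Put $G_\varnothing=1$ and $G=G_{1:s}$. For an admissible block, $\max_{j\in B}k_j/d_j\ge|\mathbf k_B|/w$. Hence
$$G_v(\mathbf k)\le b^{-|\mathbf k_v|/w}.\tag{9}$$

For the pairs of Section 5.2, let $\mathcal C_j$ be the event that
$$\operatorname{dist}(x_j,Z(y_{-j}))\le C_0h_j(k_j)\tag{10}$$
for some vertex $y$ and some wall $Z$ whose support contains $j$. Put $\mathcal C_\gamma=\bigcap_{j\in\gamma}\mathcal C_j$.

The first lemma is the main step. A mixed difference of an indicator vanishes unless a wall is met in every direction. From the walls that are met we can select a triangular system, whose probabilities multiply. Below, $\mathbf 1_j$ is the $j$th unit vector.

**Lemma 1.** *For every $\gamma\subseteq1{:}s$, almost surely,*
$$\mathbb P\big(\mathcal C_\gamma\mid(x_j,x_j')_{j\notin\gamma}\big)\le C_1^sG_\gamma(\mathbf k).$$
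*If $j\in\gamma$ and $A\subseteq\mathcal X_j$ is a cell of level $\ell\le k_j$, then*
$$\mathbb P(\mathcal C_\gamma,\ x_j\in A)\le C_1^sb^{-\ell/d_j}G_\gamma(\mathbf k-\ell\mathbf 1_j).$$

**Lemma 2.** *Let $f\in\mathcal F(\mathcal Z)$ with $[f]_*\le1$. Then:*

(a) $\|Q_{u,\mathbf k}f\|^2\le C_1^sG_u(\mathbf k)$ *and* $\|f_{\mathbf k}\|^2\le C_1^sG(\mathbf k)$.

(b) $\|1_Af_{\mathbf k}\|^2\le C_1^sb^{-\ell/d_j}G(\mathbf k-\ell\mathbf 1_j)$ *for each cell $A\subseteq\mathcal X_j$ of level $\ell<k_j$.*

(c) $\|f_{\mathbf k}\|_v^2\le C_1^sG_v(\mathbf k)G_{-v}(\mathbf k)$.

**Lemma 3.** *For nonempty $v$ and $p\ge0$,*
$$\Lambda_v(p):=\sum_{\mathbf k_v:\,|\mathbf k_v|=p}G_v(\mathbf k)\le Cb^{-p/w}(1+p)^{\nu(v)-1}.$$

**Lemma 4.** *Let $|e|\ge2$. Let $p(x_e)$ be $C^1$ and vanish at an interior point $x_e^*$, with $\nabla_{x_j}p(x^*_e)\ne0$ for all $j\in e$. Take $k_j=d_jl$ for $j\in e$. For each sufficiently small neighborhood $U$ of $x_e^*$ there is $c>0$ such that, for large $l$,*
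$$\mathbb P\big(x_e\in U,\ |\Delta_e1\{p>0\}|=1\big)\ge cb^{-l}.$$

These lemmas are proved in Appendix A.

### 6.2 Completing the proof of Theorem 1

By (7) and Lemma 2(a),
$$\sigma^2\le\frac{b^tC_1^s[f]_*^2}{n}\sum_{|\mathbf k|>m-t}G(\mathbf k).$$
Lemma 3 now gives (3). By (9), the sum is also at most $b^{-(m-t)/(2w)}(1-b^{-1/(2w)})^{-s}$, which gives (4). ∎

### 6.3 Completing the proof of Theorem 2

Let $u=e_1\cup\dots\cup e_r$, and take $k_j=d_jl_i$ for $j\in e_i$. Then $|\mathbf k_u|=w\sum_il_i$. Each $e_i$ has at least two elements because $w>\max_jd_j$.

Let $f^*$ be obtained from $f$ near $x^*$ by replacing each $g_\omega$ with the constant $g_\omega(x^*)$. It is a multilinear polynomial in the indicators $1\{p_i>0\}$ with top coefficient $J$. Hence
$$\Delta_uf^*=J\prod_i\Delta_{e_i}1\{p_i>0\}.$$
When all the vertices are close enough to $x^*$, we have $|\Delta_uf-\Delta_uf^*|\le|J|/2$ almost surely. The groups $e_1,\dots,e_r,-u$ are independent. So Lemma 4 and (8) give
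$$\|Q_{u,\mathbf k}f\|^2\ge cb^{-|\mathbf k_u|/w}$$
once all the $l_i$ are large.

For $j\in u$, Lemma 2(a) and (9) give $\|Q_{u,\mathbf k+L_0\mathbf 1_j}f\|^2\le Cb^{-(|\mathbf k_u|+L_0)/w}$. Fix $L_0$ large and subtract these terms in (8). The window
$$\{\mathbf k':k_j<k_j'\le k_j+L_0\text{ for all }j\in u\}$$
then carries $\sum\|f_{\mathbf k'}\|^2\ge cb^{-|\mathbf k_u|/w}$.

Let the $l_i$ be multiples of $L_0$, each at least $m/(2rw)$, whose sum is the least multiple of $L_0$ that is at least $(m+s)/w$. There are at least $cm^{r-1}$ choices, and their windows are disjoint. The union $\mathcal K^*$ of the windows therefore satisfies
$$\sum_{\mathbf k\in\mathcal K^*}\|f_{\mathbf k}\|^2\ge cb^{-m/w}m^{r-1}.\tag{11}$$
Since $\Gamma_{\mathbf k}=1$ on $\mathcal K^*$, the theorem follows from (7). ∎

## 7. Specific domains

### 7.1 Proof of Corollary 1

Identify each triangle affinely with a plane triangle of unit area. By the Tarski–Seidenberg theorem, the pairs $(x_j,x_{j+1})$ that are mutually visible with positive cosines form a semialgebraic subset of $\mathbb R^4$. Its boundary lies in the zero set of a nonzero polynomial, which is a wall with support $\{j,j+1\}$. The remaining factors are smooth because consecutive triangles are disjoint, and the product rule for differences shows that their product with $g$ has $[\,\cdot\,]<\infty$. Thus Theorem 1 applies with $w=4$ and $\nu=\lfloor s/2\rfloor$.

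At a grazing path, let the segment $x_{2r-1}x_{2r}$ cross the edge $aa'$. Put
$$p_r=\det(x_{2r-1}-a,\ x_{2r}-a,\ a'-a).$$
As a function of either endpoint in $\mathbb R^3$, this is a nonzero affine function that vanishes on the plane containing the segment and the edge. That plane meets the plane of the triangle. It differs from it because the cosine is nonzero. So both partial gradients of $p_r$ are nonzero. Exactly one sign pattern has $g_\omega(x^*)\ne0$, and hence $f$ has a $\nu$-fold jump. Theorem 2 applies. ∎

### 7.2 Proof of Corollary 2

Every ball centered on $\partial\Omega$ meets both $\Omega$ and its exterior, so $\partial\Omega$ disconnects the ball. Thus $\partial\Omega$ has dimension $s-1$ near each of its points. Each irreducible component $Y$ of its Zariski closure contains a relatively open piece of $\partial\Omega$ that avoids the other components. So $Y$ has dimension $s-1$, and its ideal is generated by an irreducible polynomial $p$. These components are walls, and Theorem 1 gives the upper bound.

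Choose $p$ with $w$ variables. It divides none of its nonzero partial derivatives and none of the polynomials $x_j(1-x_j)$. These therefore vanish on subsets of $Y$ of dimension at most $s-2$. Take a point of the relatively open piece outside those subsets. Near this point $Y$ is a smooth hypersurface, with $\Omega$ on one side and the exterior on the other. This is a 1-fold jump, and Theorem 2 applies. ∎

### 7.3 Proof of Corollary 3

Let $F=\sum_{s\le s_0}f_s$, regarded as a function on $\mathcal Y^{s_0}$. We may take $w=2d$, with $M$ and $R$ independent of $s_0$. Each variable occurs in at most two factors of $f_s$, so the product rule for differences gives $[F]_*\le C^{s_0}$.

By Niederreiter and Xing [14], there is $t\le C_bs_0$ such that $(t,m,s_0)$-nets exist for all $m\ge t$. By (4), the estimate of $\int F$ from such a net has variance at most $C^{s_0}n^{-1-1/(4d)}$. With $s_0=\lfloor cm\rfloor$ and $c$ small, this is at most $n^{-1-1/(8d)}$.

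For some $\rho\in(0,1)$ we have $\|f_s\|^2\le C\rho^s$. Let $\tau$ satisfy $\mathbb P(\tau\ge i)=\rho^{i/2}$. Evaluate
$$Y=\sum_{i=1}^\tau\rho^{-i/2}f_{s_0+i}$$
at uniform points that are independent of each other and of $\tau$. Then $Y$ is unbiased for the rest of the series, and
$$\|Y\|\le C\sum_{i\ge1}\rho^{-i/4}\rho^{(s_0+i)/2}\le C\rho^{s_0/2}.$$
Add the mean of $n$ independent copies of $Y$ to the net estimate. This adds $O(\rho^{s_0}/n)$ to the variance. The expected cost is $O(ns_0)$. ∎

## 8. Proof of Theorem 3

As in Loh [12], we use the independence of the scrambles of different subtrees. Throughout this section $t=0$.

### 8.1 Supporting Lemmas

**Lemma 5.** *Suppose that $F_{\mathbf k}=0$ unless $m<|\mathbf k|\le m+L$. Then $\mathbb ES(F)^4\le C_Ln^2\|F\|^4$, and*
$$\|S(F)\|_v^2\le C_Ln\max_{p,q}\sum_{|\mathbf k_v|=p,\ |\mathbf k_{-v}|=q}\|F_{\mathbf k}\|_v^2.$$

Let $\mathcal H$ be generated by the permutations that act on the first $\ell$ digits. Put $u(\mathbf k)=\{j:k_j>\ell\}$.

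**Lemma 6.** *If $s\ell\le m$, then*
$$\mathbb E\big(S(f-\mu)^2\mid\mathcal H\big)\ge n\sum_{\mathbf k:\ |\mathbf k_{u(\mathbf k)}|\ge m+s}\|f_{\mathbf k}\|^2.$$
*If $F$ is the sum of the $f_{\mathbf k}$ with $u(\mathbf k)=1{:}s$, then $\mathbb E(S(F)^2\mid\mathcal H)$ is nonrandom.*

The last lemma is a central limit theorem of de Jong's type [6]. Let $\xi_{j,A}$ be independent random elements, where $j\in1{:}s$ and $A$ ranges over a finite set. Let
$$T=\sum_{u\ne\varnothing}T_u,\qquad T_u=\sum_{(A_j)_{j\in u}}H_{u,(A_j)}\big((\xi_{j,A_j})_{j\in u}\big),$$
where each $H_{u,(A_j)}$ is bounded and has mean zero in each argument. For $j\in u$, let $T_{u,j,A}$ collect the terms of $T_u$ with $A_j=A$.

**Lemma 7.** *Fix $s$, $K$ and $\lambda\in\mathbb R$. Suppose that*
$$\mathbb ET^2\le K,\qquad\sum_A\mathbb ET_{u,j,A}^4\le\varepsilon\quad(j\in u),\qquad\|T_u\|_v\le\varepsilon\quad(\varnothing\ne v\subsetneq u).$$
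*Then $\mathbb E\exp(i\lambda T)-\exp(-\lambda^2\mathbb ET^2/2)\to0$ as $\varepsilon\to0$, uniformly over all such $T$.*

These lemmas are proved in Appendix B.

### 8.2 Completing the proof of Theorem 3

Theorems 1 and 2 give $n\sigma^2\asymp b^{-m/w}m^{\nu-1}$.

*Choice of levels.* Put $\ell_1=1$ and $\ell_{i+1}=(b!)^{2sb^{\ell_i}}$. Let $N_m$ be the largest $N$ with $\ell_{2N}\le\log\log m$, so that $N_m\to\infty$. Each $\mathbf k$ has an entry in $(\ell_i,\ell_{i+1}]$ for at most $s$ values of $i$. Hence for some $i\in[N_m,2N_m)$, the $\mathbf k$ with such an entry contribute at most the fraction $s/N_m$ of (7). Put $\ell=\ell_i$, $\ell'=\ell_{i+1}$ and $V_m=\mathbb E(W^2\mid\mathcal H)$.

Clearly $\mathbb EV_m=1$. For large $m$, every $\mathbf k\in\mathcal K^*$ satisfies $|\mathbf k_{u(\mathbf k)}|\ge m+s$. So Lemma 6 and (11) give $V_m\ge c$.

*Truncation.* Fix $L$. For nonempty $u$, let $F_u$ be the sum of the $f_{\mathbf k}$ such that $m<|\mathbf k|\le m+L$, with $k_j>\ell'$ on $u$ and $k_j\le\ell$ off $u$. Put $T_u=S(F_u)/(n\sigma)$ and $T=\sum_uT_u$. Then $\|T\|\le1$, and Lemmas 2 and 3 give
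$$\limsup_{m\to\infty}\|W-T\|^2\le Cb^{-L/w}.\tag{12}$$

Condition on $\mathcal H$. For a cell $A\subseteq\mathcal X_j$ of level $\ell$, let $\xi_{j,A}$ consist of the permutations in the subtree that is mapped to $A$. The function $F_u$ depends on $x_j$, $j\notin u$, only through its cell of level $\ell$. Also $E_{j,\ell}F_u=0$ for $j\in u$. Thus $T$ has the form required by Lemma 7, with $T_{u,j,A}=S(1_AF_u)/(n\sigma)$.

*Fourth moments.* For $j\in u$, multiplication by $1_A$ commutes with the projections $P_{\mathbf k}$ that occur in $F_u$. Lemmas 2(b) and 3 give
$$\|1_AF_u\|^2\le Cb^{-\ell/d_j}\sum_{p>m}\Lambda_{1:s}(p-\ell)\le Cb^{-\ell(1/d_j-1/w)}\,n\sigma^2.$$
Also $\sum_A\|1_AF_u\|^2=\|F_u\|^2\le Cn\sigma^2$. Since $w>d_j$, Lemma 5 yields
$$\sum_A\mathbb ET_{u,j,A}^4\le C_Lb^{-\ell(1/d_j-1/w)}\to0.$$
The corresponding conditional expectation therefore tends to zero in probability.

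*Operator norms.* Let $\varnothing\ne v\subsetneq u$. For the components of $F_u$, both $p=|\mathbf k_v|$ and $q=|\mathbf k_{-v}|$ exceed $\ell'$, and the larger exceeds $m/2$. Moreover $\nu(v)+\nu(-v)\le\nu$. Lemmas 5, 2(c) and 3 give
$$\|T_u\|_v^2\le\frac{C_L}{n\sigma^2}\max_{p,q}\Lambda_v(p)\Lambda_{-v}(q)\le C_L\max_{p,q}\frac m{pq}\le\frac{C_L}{\ell'}.$$
An atom of $\mathcal H$ is a product over the coordinates and has probability at least $(b!)^{-sb^\ell}=(\ell')^{-1/2}$. Conditioning on it multiplies the squared operator norm by at most $(\ell')^{1/2}$. So the conditional norms tend to zero uniformly.

*The limit.* The variables $\mathbb E(T^2\mid\mathcal H)$ are tight. Applying Lemma 7 conditionally gives
$$\mathbb E\exp(i\lambda T)-\mathbb E\exp\big(-\lambda^2\mathbb E(T^2\mid\mathcal H)/2\big)\to0.$$
We have $\mathbb E|V_m-\mathbb E(T^2\mid\mathcal H)|\le2\|W-T\|$. Letting $L\to\infty$ in (12), we obtain
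$$\mathbb E\exp(i\lambda W)-\mathbb E\exp(-\lambda^2V_m/2)\to0.\tag{13}$$
Every subsequence has a further subsequence along which $V_m$ converges in law to some $V\ge c$. Along it, $W$ converges in law to $\sqrt V\zeta$, where $\zeta$ is an independent standard normal variable. This law is continuous, so Pólya's theorem gives the uniform statement.

*The case $D=\nu w$.* Now $\nu(-\{j\})\le\nu-1$ for every $j$. Removing $j$ from its block shows that $G\le G_{-\{j\}}$. By Lemma 3,
$$\sum_{|\mathbf k|>m,\ k_j\le\ell}G(\mathbf k)\le Cb^{\ell/w}b^{-m/w}m^{\nu-2}=o(n\sigma^2).$$
Thus $W$ differs by $o(1)$ in $L^2$ from its part with $u(\mathbf k)=1{:}s$. That part has a nonrandom conditional second moment, by Lemma 6. Hence $\mathbb E|V_m-1|\to0$, and (13) gives normality. ∎

### 8.3 Proof of Corollary 4

Bakirov and Székely [1] proved that the two-sided Student test of level $\alpha\le0.08$ has size at most $\alpha$ for independent centered normal observations with arbitrary positive variances. Along any subsequence as above, the standardized replicates converge jointly to independent copies of $\sqrt V\zeta$. The Student statistic converges with them, and its limit law has no atoms. Condition on the copies of $V$ and apply their result. ∎

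## 9. Discussion

The width depends on the parametrization. If a light path is generated by sampling directions, a late vertex depends on all the earlier variables, and one shadow boundary can involve all $2s$ of them. Where Theorem 2 applies to that integrand, its exponent is only $1+1/(2s)$. Sampling the vertices on a product of surfaces keeps the width at four. This gives a quantitative reason to use the product space formulation of [2, 3].

Our constants grow with $s$, and the results are asymptotic. We do not know the sample sizes at which these orders appear in practice. The lower bound and the limit law are proved only for $t=0$, and we give no rate of convergence in Theorem 3. Triangles that share an edge make (1) unbounded and are not covered. The best exponent in Corollary 3 is also open.

## Appendix A. Supporting lemmas for Theorems 1 and 2

**Proof of Lemma 1.** Order $\gamma$ by increasing $h_j=h_j(k_j)$, and suppose that $\mathcal C_\gamma$ occurs. At step $i$, let $j_i$ be the first index of $\gamma$ outside $e_1\cup\dots\cup e_{i-1}$. Choose a wall and a vertex that witness (10) for $j_i$, and let $e_i$ be the support of this wall. Stop when $\gamma$ is covered, say after $r$ steps. The sets
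$$B_i=(\gamma\cap e_i)\setminus(e_1\cup\dots\cup e_{i-1})$$
partition $\gamma$ into admissible blocks, and $h_{j_i}=\min_{j\in B_i}h_j$. Hence $\prod_ih_{j_i}\le G_\gamma(\mathbf k)$.

At each step, record the wall and which components of the vertex in $e_i$ are primed. There are at most $(R2^w)^s$ possible records. Fix one, and let $\mathcal E_i$ be the event (10) at its $i$th step.

The event $\mathcal E_i$ depends only on the pairs indexed by $e_i$, and $e_i$ contains none of $j_{i+1},\dots,j_r$. Given all the pairs except pair $j_i$, it has probability at most $MC_0h_{j_i}$, by (2) and the uniformity of the vertices. Integrate out the pairs $j_r,j_{r-1},\dots,j_1$ in that order. This gives
$$\mathbb P\big(\mathcal E_1\cap\dots\cap\mathcal E_r\mid\text{the pairs other than }j_1,\dots,j_r\big)\le\prod_iMC_0h_{j_i}.\tag{14}$$
Summing over the records proves the first claim.

For the second claim, use the order given by $\mathbf k-\ell\mathbf 1_j$. If $j$ is one of the $j_i$, then $\prod_ih_{j_i}\le b^{-\ell/d_j}G_\gamma(\mathbf k-\ell\mathbf 1_j)$. Otherwise $\prod_ih_{j_i}\le G_\gamma(\mathbf k-\ell\mathbf 1_j)$, and integrating (14) over $x_j\in A$ supplies the factor $b^{-\ell}\le b^{-\ell/d_j}$. ∎

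**Proof of Lemma 2.** By (2), almost surely no vertex lies on a wall. Suppose that $\mathcal C_j$ fails, and consider a segment joining two vertices that differ only in component $j$. By (5), it misses every wall whose support contains $j$. It misses the other walls too, because their indicators are constant along it. So each $1_{\Omega_l}$ has the same value at its two ends.

Let $\gamma$ be the set of $j\in u$ for which $\mathcal C_j$ occurs. In $\Delta_u(g_l1_{\Omega_l})$, the differences in the directions $u\setminus\gamma$ act on $g_l$ alone. Therefore
$$|\Delta_uf|\le(2C_0)^s\max_{\gamma\subseteq u}\ 1_{\mathcal C_\gamma}\prod_{j\in u\setminus\gamma}h_j.\tag{15}$$
Square this, bound the maximum by the sum, and apply Lemma 1. Treat the elements of $u\setminus\gamma$ as singleton blocks and use $h_j^2\le h_j$. We obtain
$$\mathbb E(\Delta_uf)^2\le C_1^sG_u(\mathbf k),\qquad\mathbb E\,1_A(x_j)(\Delta_uf)^2\le C_1^sb^{-\ell/d_j}G_u(\mathbf k-\ell\mathbf 1_j),$$
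the second for $j\in u$ and $\ell\le k_j$. By Jensen's inequality these also bound $\|Q_{u,\mathbf k}f\|^2$ and $\|1_AQ_{u,\mathbf k}f\|^2$.

For unit vectors $\alpha(x_v)$ and $\beta(x_{-v})$, the Cauchy–Schwarz inequality and the conditional bound in Lemma 1 give
$$\big(\mathbb E|\alpha\beta|1_{\mathcal C_\gamma}\big)^2\le\mathbb E(\alpha^21_{\mathcal C_{\gamma\setminus v}})\,\mathbb E(\beta^21_{\mathcal C_{\gamma\cap v}})\le C_1^sG_{\gamma\setminus v}(\mathbf k)G_{\gamma\cap v}(\mathbf k).$$
With (15), this yields $\|Q_{u,\mathbf k}f\|_v^2\le C_1^sG_{u\cap v}(\mathbf k)G_{u\setminus v}(\mathbf k)$.

Finally let $u=\{j:k_j\ge1\}$ and $k_j^-=\max(k_j-1,0)$. Then $f_{\mathbf k}=P_{\mathbf k}Q_{u,\mathbf k^-}f$. The operator $P_{\mathbf k}$ is a tensor product of orthogonal projections, so it contracts both $\|\cdot\|$ and $\|\cdot\|_v$. It commutes with $1_A$ when $\ell<k_j$. Replacing $\mathbf k^-$ by $\mathbf k$ costs a factor of at most $b^s$. The indices outside $u$ can be added as singletons of weight one. This proves (a), (b) and (c). ∎

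**Proof of Lemma 3.** For an admissible block $B$, put $a_B(p)=\sum_{|\mathbf k_B|=p}\min_{j\in B}h_j(k_j)$. The numbers $z_j=k_j-pd_j/d(B)$ sum to zero, so
$$\max_{j\in B}\frac{k_j}{d_j}\ge\frac p{d(B)}+\frac{\max_j|z_j|}{w^2}.$$
Summing over $z$ gives $a_B(p)\le Cb^{-p/d(B)}$.

The sequence $b^{p/w}\Lambda_v(p)$ is at most the sum, over admissible partitions of $v$, of the convolutions of the sequences $b^{p/w}a_B(p)$. Such a sequence is bounded if $d(B)=w$ and decays exponentially otherwise. A block with $d(B)=w$ is itself a widest support, so a partition has $r\le\nu(v)$ of them. The convolution is $O((1+p)^{r-1})$ if $r\ge1$, and it decays exponentially if $r=0$. ∎

**Proof of Lemma 4.** Write $e=\{1,\dots,q\}$, $h=b^{-l}$, $\eta_j=\nabla_{x_j}p(x_e^*)$ and $\delta_j=\eta_j\cdot(x_j'-x_j)$. The cells have volume $h^{d_j}$ and diameter at most $C_0h$. So there is $K\ge1$ such that $\eta_j\cdot x_j$ varies by at most $Kh$ on a cell, and $\delta_j/h$ has density at most $K$ given $x_j$. Put $\varepsilon=1/(2^{q+3}K)$ and $\varepsilon'=\varepsilon/(8K^2)$.

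If $U$ is small, $l$ is large and $x_e\in U$, then for every $v\subseteq e$,
$$\Big|p(x_v',x_{e\setminus v})-p(x_e)-\sum_{j\in v}\delta_j\Big|\le\varepsilon'h/2.\tag{16}$$
By the implicit function theorem, we can choose a neighborhood $\prod_jU_j\subseteq U$ of $x^*_e$ inside the domain with the following property. For fixed $x_j\in U_j$, $j\ne2$, the image under $p$ of Lebesgue measure on $U_2$ has density at least $c$ on a fixed interval around zero.

We impose three conditions in turn.

(i) $x_1\in U_1$ and $\varepsilon'h<|\delta_1|\le\varepsilon h$. Given the cell, $\eta_1\cdot x_1$ and $\eta_1\cdot x_1'$ are independent and identically distributed on an interval of length $Kh$. Dividing this interval into $\lceil K/\varepsilon\rceil$ parts shows that $|\delta_1|\le\varepsilon h$ with probability at least $\varepsilon/(2K)$. Also $|\delta_1|\le\varepsilon'h$ with probability at most $\varepsilon/(4K)$. The cells inside $U_1$ have total volume bounded below, so (i) has probability at least $c$.

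(ii) $x_j\in U_j$ for $j\ge2$, and $0<-\operatorname{sign}(\delta_1)\,p(x_e)<\varepsilon'h/2$. Given (i), this has probability at least $ch$.

(iii) Every nonempty subsum of $\delta_2,\dots,\delta_q$ exceeds $2\varepsilon h$ in absolute value. Given $x_e$ and $x_1'$, this fails with probability at most $2^{q-1}\cdot4K\varepsilon=1/4$.

Under these conditions, (16) shows that $p$ changes sign when $x_1$ is replaced by $x_1'$ and the other components are unprimed. If any other component is primed, $p$ does not change sign. Hence $|\Delta_e1\{p>0\}|=1$. ∎

## Appendix B. Supporting lemmas for Theorem 3

**Proof of Lemma 5.** For a $b$-adic box $I=\prod_jI_j$ with sides $b^{-k_j^-}$, put $X_{\mathbf k,I}=\sum_{i:a_i\in I}F_{\mathbf k}(x_i)$. The box holds at most $b^s$ points. The function $F_{\mathbf k}$ is constant on products of cells of volume $b^{-|\mathbf k|}\ge b^{-m-L}$. For fixed $\mathbf k$, the scramble maps the boxes to disjoint products of cells. Hence, almost surely,
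$$\sum_{\mathbf k,I}X_{\mathbf k,I}^2\le b^{2s+L}n\|F\|^2.$$

Fix the scrambles of all coordinates except $j$, and order the pairs $(k_j,I_j)$ by increasing $k_j$. For $k_j\ge1$, the variable $X_{\mathbf k,I}$ depends only on the permutations attached to $I_j$ and its ancestors, and it has mean zero in the one attached to $I_j$. These variables are thus martingale differences, with $k_j=0$ giving the initial value.

Burkholder's inequality [5] states that $\mathbb E|\sum d_i|^4\le81\,\mathbb E(\sum|d_i|^2)^2$ for martingale differences in a Hilbert space. Applying it once in each coordinate gives $\mathbb ES(F)^4\le81^s\,\mathbb E(\sum X_{\mathbf k,I}^2)^2$. This proves the first claim.

For the second, take the singular value decomposition $F_{\mathbf k}=\sum_r\lambda_r\varphi_r(x_v)\psi_r(x_{-v})$. By (6), the spaces $\operatorname{span}_i\{\varphi_r(x_{i,v})\}$ are mutually orthogonal, and so are the corresponding spaces for $\psi_r$. The operator $S(F_{\mathbf k})$ is therefore block diagonal. Its $r$th block has squared Hilbert–Schmidt norm $n\Gamma_{\mathbf k}\lambda_r^2$. It follows that $\|S(F_{\mathbf k})\|_v\le C\sqrt n\|F_{\mathbf k}\|_v$.

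By (6) again, the spans belonging to different $\mathbf k_v$ are orthogonal, and likewise for $\mathbf k_{-v}$. Let $\alpha_{\mathbf k_v}$ and $\beta_{\mathbf k_{-v}}$ be the norms of the projections of unit vectors $\alpha$ and $\beta$ on these spans. Then
$$\mathbb E\,\alpha\beta S(F)\le C\sqrt n\sum_{\mathbf k}\|F_{\mathbf k}\|_v\,\alpha_{\mathbf k_v}\beta_{\mathbf k_{-v}}.$$
Put $\bar\alpha_p^2=\sum_{|\mathbf k_v|=p}\alpha_{\mathbf k_v}^2$, and define $\bar\beta_q$ similarly. Apply the Cauchy–Schwarz inequality for each pair $(p,q)$, and use $\sum_{m<p+q\le m+L}\bar\alpha_p\bar\beta_q\le L$. ∎

**Proof of Lemma 6.** Group the components of $f-\mu$ according to $u=u(\mathbf k)$ and $\mathbf k_u$. For two different groups, there is a coordinate $j$ in which one group has a level $k_j>\ell$ and the other involves only lower levels. Averaging over the permutations of digit $k_j$ shows that their sums are orthogonal given $\mathcal H$.

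Let $F'$ be a group with $|\mathbf k_u|\ge m+s$. Two distinct net points cannot share $k_j-1$ digits for every $j\in u$. In a coordinate where they do not, their $k_j$th digits are scrambled independently. So their terms are conditionally orthogonal. Given $\mathcal H$, each point is uniform on a product $\mathbf A$ of level $\ell$ cells, and each $\mathbf A$ receives $nb^{-s\ell}$ points. Hence $\mathbb E(S(F')^2\mid\mathcal H)=n\|F'\|^2$, which proves the inequality.

If $u(\mathbf k)=1{:}s$, then (6) applied inside each $\mathbf A$ gives
$$\mathbb E\big(S(f_{\mathbf k})^2\mid\mathcal H\big)=\sum_{\mathbf A}b^{s\ell}\|1_{\mathbf A}f_{\mathbf k}\|^2\sum_{i:x_i\in\mathbf A}\sum_{i'}\Upsilon_{ii'}^{\mathbf k}.$$
In a $(0,m,s)$-net, a $b$-adic box of volume $b^{-p}$ that contains $a_i$ holds exactly $\max(1,b^{m-p})$ points. So $\sum_{i'}\Upsilon^{\mathbf k}_{ii'}$ does not depend on $i$, and it equals $\Gamma_{\mathbf k}$. The display therefore equals $n\Gamma_{\mathbf k}\|f_{\mathbf k}\|^2$. ∎

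**Proof of Lemma 7.** Write $\xi_v=(\xi_{j,A})_{j\in v,A}$. All limits are uniform as $\varepsilon\to0$.

*Step 1.* We use the fourth moment form of the iterated noncommutative Khintchine argument; compare [8]. Let $v,v'$ be disjoint and nonempty. With the other variables frozen, a function $Y$ is the kernel of an operator $L^2(\xi_{v'})\to L^2(\xi_v)$. Put $N_{v,v'}(Y)=\mathbb E\operatorname{tr}\big((YY^*)^2\big)$, with the expectation over the frozen variables. Then $N_{v,v'}^{1/4}$ is a norm, and $N_{v,v'}(Y)\le\mathbb EY^4$.

We claim that $N_{v,v'}(T_u)\to0$ whenever $v,v'\subseteq u$. If $v\cup v'=u$, it is at most $\varepsilon^2K$. Otherwise choose $j\in u\setminus(v\cup v')$. Given the other frozen variables, the operators $M_A=T_{u,j,A}$ are independent and centered. So
$$N_{v,v'}(T_u)=\sum_AN_{v,v'}(M_A)+\sum_{A\ne B}\mathbb E\operatorname{tr}\big(M_AM_A^*M_BM_B^*+M_AM_B^*M_BM_A^*+M_AM_B^*M_AM_B^*\big).$$
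The first two traces sum to at most $N_{v,v'\cup\{j\}}(T_u)$ and $N_{v\cup\{j\},v'}(T_u)$ respectively. The third is at most the second, because $\operatorname{tr}X^2\le\operatorname{tr}XX^*$. Hence
$$N_{v,v'}(T_u)\le\varepsilon+N_{v,v'\cup\{j\}}(T_u)+2N_{v\cup\{j\},v'}(T_u),$$
and the claim follows by induction.

*Step 2.* Let $Y=\sum_{u\ni s}T_u$ and $U_j=\mathbb E(Y^2\mid\xi_{1:j})$. We show that $\mathbb E|U_j-U_{j-1}|\to0$ for $1\le j<s$.

Put $v=\{j+1,\dots,s\}$, $Y_A=\sum_{u\ni j,s}T_{u,j,A}$ and $Y_0=Y-\sum_AY_A$. Given $\xi_{1:j-1}$, the vector $Y_0\in L^2(\xi_v)$ is fixed, and the $Y_A$ are independent centered random vectors in that space. Write $\mathbb E'$ for this conditional expectation, and let $\Sigma$ be the covariance operator of $\sum_AY_A$. Then
$$U_j-U_{j-1}=2\sum_A\langle Y_0,Y_A\rangle+\sum_{A\ne B}\langle Y_A,Y_B\rangle+\sum_A\big(\|Y_A\|^2-\mathbb E'\|Y_A\|^2\big).$$
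The three terms have conditional second moments at most
$$4\|Y_0\|^2\|\Sigma\|_{HS},\qquad2\|\Sigma\|_{HS}^2,\qquad\sum_A\mathbb E'\|Y_A\|^4.$$
Now $\mathbb E\|\Sigma\|_{HS}^2=N_{v,\{j\}}(\sum_{u\ni j,s}T_u)$. This tends to zero by Step 1, since $N_{v,\{j\}}(T_u)=N_{v\cap u,\{j\}}(T_u)$. Also $\mathbb E\|Y_0\|^2\le K$ and $\sum_A\mathbb E\|Y_A\|^4\le C\varepsilon$. So each of the three terms tends to zero in $L^1$. Summing over $j$ gives $\mathbb E|U_{s-1}-\mathbb EY^2|\to0$.

*Step 3.* Given $\xi_{1:s-1}$, the variable $Y$ is the sum of the independent centered variables $X_A=\sum_{u\ni s}T_{u,s,A}$. By the Cauchy–Schwarz inequality, $\sum_A\mathbb E|X_A|^3\le C\sqrt{K\varepsilon}$. Lindeberg's replacement argument and Step 2 give
$$\mathbb E\big|\mathbb E(\exp(i\lambda Y)\mid\xi_{1:s-1})-\exp(-\lambda^2\mathbb EY^2/2)\big|\to0.$$
The variable $T-Y$ satisfies the hypotheses with $s-1$ groups, and $\mathbb ET^2=\mathbb E(T-Y)^2+\mathbb EY^2$. Induction on $s$ completes the proof. ∎

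## Appendix C. Proof of Proposition 1

We combine the Fourier method of Beck [4] with Roth's method of empty boxes [17]. Fix a realization of the rule. Let $\eta$ be the image, under $x\mapsto(x_{e_1},\dots,x_{e_\nu})$, of Lebesgue measure on $\mathcal X$ minus $\sum_ic_i\delta_{x_i}$. Let $\mathcal I$ be the integral of the squared error over all centers and radii. The error vanishes for centers outside a fixed bounded set. It therefore suffices to bound $\mathcal I$ below for every realization.

Put $\alpha=(w+1)/2$, and let $B_\rho\subset\mathbb R^w$ be the ball of radius $\rho$. The asymptotics of Bessel functions give $\int_0^1|\widehat{1_{B_\rho}}(\xi)|^2d\rho\ge c(1+|\xi|^2)^{-\alpha}$. Define
$$\|\psi\|_{(\beta)}^2=\int|\hat\psi(\xi)|^2\prod_r(1+|\xi_r|^2)^{\beta_r}d\xi,$$
and write $\|\psi\|_{(\alpha)}$ when every $\beta_r=\alpha$. By Plancherel's theorem and the Cauchy–Schwarz inequality,
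$$\Big|\int\psi\,d\eta\Big|^2\le C\,\mathcal I\,\|\psi\|_{(\alpha)}^2\tag{17}$$
for smooth compactly supported $\psi$.

Fix a cube inside each $\prod_{j\in e_r}\mathcal X_j$, and let $q$ be the least integer with $2^{wq}\ge2n$. For $\mathbf l\in\mathbb N_0^\nu$ with $|\mathbf l|=q$, divide the $r$th cube into $2^{wl_r}$ congruent cubes. At least half of the products of these cubes have no node in their interior. Place a rescaled copy of a fixed nonnegative smooth bump in each such product, and call the sum $\psi_{\mathbf l}$. Then $\int\psi_{\mathbf l}\,d\eta\ge c$.

We have $\|\psi_{\mathbf l}\|_{(\beta)}\le C2^{\sum_r\beta_rl_r}$ for $0\le\beta_r\le\alpha+1$. For integer $\beta_r$ this follows by differentiation, and in general by Hölder's inequality. Apply the Cauchy–Schwarz inequality, assigning in each factor the exponent $\alpha+1$ to the coarser function and $\alpha-1$ to the finer. This gives
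$$|\langle\psi_{\mathbf l},\psi_{\mathbf l'}\rangle_{(\alpha)}|\le C4^{\alpha q}\,2^{-\sum_r|l_r-l_r'|}.$$
Thus $\psi=\sum_{\mathbf l}\psi_{\mathbf l}$ satisfies $\|\psi\|_{(\alpha)}^2\le Cq^{\nu-1}4^{\alpha q}$ and $\int\psi\,d\eta\ge cq^{\nu-1}$. By (17), $\mathcal I\ge cq^{\nu-1}2^{-(w+1)q}$, which is the required bound. ∎

## Appendix D. The calculation for Example 2

Here $\mu=0$. Let $d_1,d_2$ denote the first two digits of the third coordinate of a net point. The net is a group under digitwise addition, and $\chi_+=(-1)^{d_2}$ and $\chi_-=(-1)^{d_1+d_2}$ are characters of it. After scrambling, $\chi(x_{i3})=\pm\chi_\eta(a_i)$ for all $i$, with a common sign. The index $\eta\in\{+,-\}$ is uniform, and it is $\mathcal H$-measurable for large $m$.

Let $H(k,l)$ be the subgroup of points whose first two coordinates begin with $k$ and $l$ zero digits respectively. Put $N(k,l)=\sum_{H(k,l)}(\chi_+-\chi_-)$. By the net property, $N(k,l)=0$ unless $k+l=m-1$. In that case $H(k,l)$ has one nonzero point, this point has $d_1=1$, and $N(k,l)=2(-1)^{d_2}$.

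For $k+l=m-2$, the groups $H(k+1,l)$ and $H(k,l+1)$ are distinct subgroups of $H(k,l)$. The four points of $H(k,l)$ have distinct pairs $(d_1,d_2)$. Hence the sign of $N(k,m-1-k)$ alternates with $k$.

Let $\tau_{k,l}$ be the squared norm of the $(k,l)$ component of $1\{x_1<x_2\}$. Integration against Haar functions gives
$$\tau_{k,k}=0,\qquad\tau_{0,k}=\tau_{k,0}=4^{-k-1},\qquad\tau_{k,l}=\tau_{l,k}=2^{k-2l-3}\qquad(1\le k<l).$$
Apply (6) in the first two coordinates. Then $n^{-1}\big[\mathbb E(S(f)^2\mid\eta=+)-\mathbb E(S(f)^2\mid\eta=-)\big]$ equals
$$\sum_{k,l\ge1}\tau_{k,l}\big[4N(k,l)-2N(k-1,l)-2N(k,l-1)+N(k-1,l-1)\big]+O(4^{-m}).$$
The two middle terms cancel by the alternation of signs. For $m=2r+1$, what remains is
$$\pm18\cdot2^{-r-3}\sum_{i\ge1}(-1/8)^i+O(4^{-m})=\mp2^{-r-2}+O(4^{-m}).$$

Theorem 1 gives $n\sigma^2\le C2^{-m/2}$. So $|\mathbb E(V_m\mid\eta=+)-\mathbb E(V_m\mid\eta=-)|\ge c$ for large odd $m$. If $W$ converged to $\mathcal N(0,1)$ along odd $m$, then (13) would force $V_m\to1$ in probability. Since $V_m\ge0$ and $\mathbb EV_m=1$, the convergence would also hold in $L^1$. This contradicts the preceding bound. ∎
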